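\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\fix}[1]{\mathrm{fix}(#1)}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Safeguarded Learned Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned optimizers are often fast, but they can diverge on unfamiliar data.
The Safe-L2O method of Heaton, Chen, Wang, and Yin tests each learned update
and, when the test fails, applies an averaged operator instead. Their main
theorem states that the iterates converge to a solution. We prove this theorem
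in full by squeezing one quantity between consecutive terms of a monotone
sequence. The proof sums no series and does not distinguish between finitely
and infinitely many accepted updates. It also cites no convergence theorem for
fixed point iterations: the Krasnosel'ski\u{\i}-Mann theorem, on which the
original proof relies, comes out as a special case.
\end{abstract}

An algorithm obtained by ``learning to optimize'' (L2O) is tuned on sample
problems, and its training does not guarantee convergence on new ones.
\citet{Heaton2023} supply such a guarantee with their Safe-L2O method. A learned
update is accepted if its length and its fixed point residual are small compared
with a threshold $\mu_k$, and each acceptance lowers the threshold. Otherwise
the method takes one step of a conventional algorithm, described by an operator
$T$. Since the two kinds of update can alternate in any pattern, we ask:
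\begin{center}
\it Can one monotone quantity account for the convergence of every run of
Safe-L2O?
\end{center}
It can. For a suitable constant $c$ and every solution $p$, both kinds of update
satisfy
\begin{equation}
\|x^{k+1}-p\|+c\mu_{k+1}
\ \leq\ \|T(x^k)-p\|+c\mu_k
\ \leq\ \|x^k-p\|+c\mu_k .
\label{eq:chain}
\end{equation}
The middle term is squeezed, so $T$ cannot move a cluster point of $\{x^k\}$ any
closer to $p$. Only solutions have this property. Taking $p$ to be that cluster
point then gives convergence.

\medskip\noindent{\bf Review of Convergence Proofs.}
The original proof \citep[Theorem~2]{Heaton2023} begins with a lemma that sums
the lengths of the accepted steps to obtain quasi-Fej\'er monotonicity. It then
splits into two cases. If finitely many learned updates are accepted, it cites
the Krasnosel'ski\u{\i}-Mann (KM) theorem \citep{Krasnoselskii1955,Mann1953}. If
infinitely many are accepted, it sums a second series, of residuals along a
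subsequence, and concludes with an estimate on the tail of the first series. We
know of no other published proof of this theorem. Later work, such as
\citet{Pereira2025}, appeals to the original.

Related safeguards are analyzed by \citet{Themelis2019} and \citet{Zhang2018},
who prove both quasi-Fej\'er monotonicity and decay of the residuals. The
closest general result is the convergence of KM iterations with summable errors
(\citealp{Combettes2001}; \citealp[Proposition~5.34]{Bauschke2017}), which
\citet{Martin2026} apply to learned perturbations. One could quote it after
Step~1 of our proof, but this would only move the work elsewhere. Its standard
proof uses a lemma on almost monotone sequences and sums a perturbed inequality
for squared distances to control the residuals. One could also compare inexact
orbits with exact ones, as in \citet{Butnariu2006}, but that requires the KM
theorem as an input.

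The ideas we use are classical. For exact iterations, identifying a cluster
point as a fixed point because its distance to $p$ fails to decrease is the
argument of \citet{Edelstein1966} and of \citet{Elsner1992}. It is an instance of
the invariance principle \citep{LaSalle1976}. Bounding a displacement by the drop
of a potential is familiar from \citet{Caristi1976}, and adding the remaining
error to a distance to make it monotone is a standard device in quasi-Fej\'er
analysis.

\medskip\noindent{\bf Our Contribution.}
We observe that the threshold $\mu_k$, which the algorithm already maintains, is
a potential that bounds all future deviations from the fallback update. This
gives (\ref{eq:chain}), and the classical argument for exact iterations then
applies directly to Safe-L2O. Table~\ref{table:compare} lists the steps that are
eliminated. The only outside facts needed are that bounded monotone sequences
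converge, that bounded sequences in $\bbR^n$ have cluster points, and that
Euclidean balls are strictly convex.

\begin{table}[t]
\centering
\caption{Steps used by three routes to the convergence of Safe-L2O. The inexact
KM column includes the standard proof of the result it quotes.}
\label{table:compare}
\smallskip
\begin{tabular}{l|c|c|c}
Step & Original proof & Inexact KM & This paper\\ \hline\hline
KM theorem as an input & yes & no & no\\
Cases on the number of accepted updates & yes & no & no\\
Summation of series & yes & yes & no\\
Separate proof that residuals decay & yes & yes & no\\
Tail estimate or almost monotone lemma & yes & yes & no
\end{tabular}
\end{table}

\section{Averaged Operators}

Let $\|\cdot\|$ be the Euclidean norm and $\II$ the identity on $\bbR^n$. We call
$Q\colon\bbR^n\to\bbR^n$ \emph{nonexpansive} when $\|Q(x)-Q(y)\|\leq\|x-y\|$ for
all $x$ and $y$. We call $T$ \emph{averaged} when
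\begin{equation}
T=(1-\vartheta)\II+\vartheta Q
\quad\mbox{for some $\vartheta\in(0,1)$ and some nonexpansive $Q$.}
\label{eq:averaged}
\end{equation}
By the triangle inequality, such a $T$ is nonexpansive, hence continuous. We
write $\fix{T}\triangleq\{x: T(x)=x\}$. Since $T-\II=\vartheta(Q-\II)$, we have
$\fix{T}=\fix{Q}$. Gradient descent and the proximal gradient method for convex
problems, with the usual step sizes, iterate averaged operators whose fixed
points are the minimizers.

\section{The Safe-L2O Method}

Algorithm~\ref{alg:safe} recalls the method of \citet{Heaton2023}. The problem
data are fixed and omitted from the notation. Because the theorem concerns the
infinite sequence of iterates, the stopping test is omitted too. The learned
proposal $y^k$ may be any point of $\bbR^n$, and it is accepted when
\begin{equation}
r_k\triangleq\|y^k-T(y^k)\|+\beta\|y^k-x^k\|\leq\alpha\mu_k .
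\label{eq:test}
\end{equation}
The original method starts from $\mu_1=r_1/\alpha$, but any $\mu_1\geq0$ will do.
Our proof never uses the reason a fallback update was taken, so it also covers
runs that switch to $T$ once a finite network has run out of layers.

\begin{algorithm}[ht]
\caption{Safe-L2O \citep{Heaton2023}}
\label{alg:safe}
\begin{algorithmic}[1]
\State Choose $x^1\in\bbR^n$ and $\mu_1\geq 0$
\For{$k=1,2,\ldots$}
  \State Obtain a proposal $y^k$ from the learned model
  \State {\bf if} (\ref{eq:test}) holds {\bf then} $x^{k+1}\leftarrow y^k$
         \Comment{L2O update}
  \State {\bf else} $x^{k+1}\leftarrow T(x^k)$ \Comment{Fallback update}
  \State Choose the next threshold $\mu_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

There are two hypotheses, one on the fallback operator and one on the thresholds.

\begin{assumption}\label{ass:T}
The operator $T\colon\bbR^n\to\bbR^n$ is averaged, and $\fix{T}$, the solution
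set of the optimization problem, is nonempty.
\end{assumption}

\begin{assumption}\label{ass:mu}
The parameters satisfy $\alpha\in[0,1)$ and $\beta>0$. The sequence $\{\mu_k\}$
is nonnegative and nonincreasing, and for some $\zeta\in[0,1)$,
\begin{equation}
\mu_{k+1}\leq\zeta\mu_k
\quad\mbox{at every iteration $k$ that makes an L2O update.}
\label{eq:drop}
\end{equation}
\end{assumption}

\citet{Heaton2023} assume $\mu_k\geq\|T(x^k)-x^k\|$ where we assume only
$\mu_k\geq0$. The next statement therefore contains their Theorem~2. It and its
corollary are proved in the appendix.

\def\thmText{Under Assumptions~\ref{ass:T} and~\ref{ass:mu}, the iterates
$\{x^k\}$ of Algorithm~\ref{alg:safe} converge to a point of $\fix{T}$.}
\begin{theorem}\label{thm:main}
\thmText
\end{theorem}

Their Corollary~1, on specific rules for the thresholds, follows at once.

\def\corText{Let Assumption~\ref{ass:T} hold, and let $\alpha\in[0,1)$ and
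$\beta>0$. With any rule from Table~\ref{table:rules}, the iterates of
Algorithm~\ref{alg:safe} converge to a point of $\fix{T}$.}
\begin{corollary}\label{cor:rules}
\corText
\end{corollary}

\begin{table}[ht]
\centering
\caption{The threshold rules of \citet{Heaton2023}, with $\theta\in(0,1)$. Each
sets $\mu_{k+1}=\mu_k$ after a fallback update. In the last rule their table
prints $\mu_{k-1}$; we use $\mu_k$, as their proof does.}
\label{table:rules}
\smallskip
\begin{tabular}{l|c|c}
Rule & $\mu_{k+1}$ after an L2O update & Factor $\zeta$\\ \hline\hline
Geometric sequence & $\theta\mu_k$ & $\theta$\\
Recent term & $r_k$ & $\alpha$\\
Exponential moving average & $\theta r_k+(1-\theta)\mu_k$ & $1-\theta(1-\alpha)$
\end{tabular}
\end{table}

\begin{remark}
If $\mu_k=0$ for all $k$, a proposal is accepted only when $y^k=x^k=T(x^k)$.
Then $x^{k+1}=T(x^k)$ for all $k$, and Theorem~\ref{thm:main} becomes the KM
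theorem in $\bbR^n$.
\end{remark}

\begin{remark}
The original proof of the corollary checks $\mu_k\geq\|T(x^k)-x^k\|$ by an
induction for each rule. The base case can fail: on $\bbR$, the choices $T=0$,
$x^1=1$, $y^1=0$, and $\beta<\alpha$ give $\mu_1=\beta/\alpha<1=|T(x^1)-x^1|$.
This does not affect the result, since neither the original proof of the theorem
nor ours needs that bound.
\end{remark}

\section{Conclusions}

In Safe-L2O, the distance to any solution plus a fixed multiple of the threshold
never increases. Keeping the fallback point $T(x^k)$ in the middle of this
inequality is enough to identify the limit. One argument thus covers every
pattern of accepted and rejected proposals, including the classical iteration in
which all are rejected.

\appendix
\section{Proofs}

We first record the standard geometric property of averaged operators.

\begin{lemma}\label{lem:strict}
If $T$ is averaged, $p\in\fix{T}$, and $z\notin\fix{T}$, then
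$\|T(z)-p\|<\|z-p\|$.
\end{lemma}

\begin{proof}
The nonexpansive operator $Q$ in (\ref{eq:averaged}) fixes $p$ but not $z$. Hence
$z$ and $Q(z)$ are distinct points of the closed ball with center $p$ and radius
$\|z-p\|$. The point $T(z)$ lies strictly between them, so by strict convexity it
lies in the interior of the ball.
\end{proof}

\noindent{\bf Theorem~\ref{thm:main}.} \textit{\thmText}

\begin{proof}
We bound the deviation from the fallback update by the drop in the threshold
(Step~1), and then squeeze (Step~2).

\medskip\noindent{\bf Step 1.}
Set $c\triangleq(1+1/\beta)/(1-\zeta)$. We claim that
\begin{equation}
\|x^{k+1}-T(x^k)\|\leq c\,(\mu_k-\mu_{k+1}),\quad\mbox{for all $k\in\bbN$.}
\label{eq:budget}
\end{equation}
For a fallback update, the left side is zero and the right side is nonnegative.
For an L2O update, $x^{k+1}=y^k$. Nonexpansiveness of $T$, the test
(\ref{eq:test}), and the decrease (\ref{eq:drop}) then give, in turn,
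\[
\|y^k-T(x^k)\|
\leq\|y^k-T(y^k)\|+\|y^k-x^k\|
\leq(1+1/\beta)\,\mu_k
\leq c\,(\mu_k-\mu_{k+1}).
\]

\medskip\noindent{\bf Step 2.}
Let $p\in\fix{T}$ be arbitrary. By (\ref{eq:budget}) and nonexpansiveness,
\[
\|x^{k+1}-p\|+c\mu_{k+1}
\ \leq\ \|T(x^k)-p\|+c\mu_k
\ \leq\ \|x^k-p\|+c\mu_k .
\]
The outer expressions are consecutive terms of a nonnegative, nonincreasing
sequence, so all three tend to the same finite limit. Subtracting the convergent
sequence $\{c\mu_k\}$ shows that
\begin{equation}
\|T(x^k)-p\|\ \mbox{ and }\ \|x^k-p\|\ \mbox{ converge to the same finite limit.}
\label{eq:limits}
\end{equation}
In particular, $\{x^k\}$ is bounded, so some subsequence converges to a point $z$.
Along this subsequence, (\ref{eq:limits}) and the continuity of $T$ give
$\|T(z)-p\|=\|z-p\|$. Thus $z\in\fix{T}$ by Lemma~\ref{lem:strict}. We may now
take $p=z$ in (\ref{eq:limits}). The sequence $\|x^k-z\|$ converges and has a
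subsequence tending to zero, so $x^k\to z$.
\end{proof}

\noindent{\bf Corollary~\ref{cor:rules}.} \textit{\corText}

\begin{proof}
A fallback update leaves the threshold unchanged. At an L2O update,
$0\leq r_k\leq\alpha\mu_k$, so $0\leq\mu_{k+1}\leq\zeta\mu_k$ with the factor
$\zeta<1$ listed in Table~\ref{table:rules}. Hence Assumption~\ref{ass:mu} holds
and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
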